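\documentclass{amsart}

\usepackage{times}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\xcs}{xc*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[A 0/1-Polytope Without a Minimum Size 0/1-Extension]{A 5-Dimensional 0/1-Polytope Without a Minimum Size 0/1-Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Oelze, Vandaele and Weltge found by computer that, up to dimension 4, the extension complexity of a 0/1-polytope is always attained by a 0/1-polytope whose vertices are mapped bijectively onto the given ones. We show that dimension 4 is the limit. We give a 5-dimensional 0/1-polytope with 16 vertices whose bounded minimum size extension is unique up to affine isomorphism and is not even combinatorially equivalent to a 0/1-polytope. In the other direction, we prove that their conclusion holds for every 0/1-polytope whose extension complexity exceeds its dimension by at most 3. A second 5-dimensional example shows that 3 cannot be replaced by 4. Our proofs need no computer.
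\end{abstract}

\maketitle

\section{Introduction}

\noindent
A polytope with many facets may be the shadow of a polytope with few. An \emph{extension} of a polytope $P$ consists of a polytope $Q$ and an affine map $\pi$ with $\pi(Q)=P$. Its \emph{size} is the number of facets of $Q$, and the least possible size is the \emph{extension complexity} $\xc(P)$. Allowing unbounded $Q$, or insisting on linear maps, gives the same number \cite[Lemma~2.3, Remark~1]{OVW14}.

The vertices of a $0/1$-polytope encode combinatorial objects, and one may hope that the vertices of a smallest extension encode the same objects in more detail. Oelze, Vandaele and Weltge \cite{OVW14} call $(Q,\pi)$ a \emph{nice $0/1$-extension} if $Q$ is a $0/1$-polytope and $\pi$ maps its vertices bijectively onto those of $P$. Their computation of all extension complexities of $0/1$-polytopes up to dimension $4$ produced a nice $0/1$-extension of minimum size in every case. They left open whether such extensions always exist. They also named dimension $5$ as the next step, and doubted that their bounds would suffice there.

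For general polytopes, Pashkovich and Weltge \cite{PW15} proved that minimum size extensions can be forced to have \emph{hidden vertices}, that is, vertices whose image is not a vertex. Their examples are heptagons in general position and products of these with cubes, so none is a $0/1$-polytope. Later, Padrol \cite{Padrol16} determined the extension complexities of all $n$-polytopes with at most $n+4$ vertices or facets. Grande, Padrol and Sanyal \cite{GPS18} did so for all hypersimplices, and the $5$-dimensional ones turned out to be their own minimum size extensions.

We show that the observation of \cite{OVW14} fails in dimension $5$, even in a much weaker form. There is a $5$-dimensional $0/1$-polytope $P_{10}$ with $\xc(P_{10})=10$ whose minimum size extension is unique up to isomorphism, has hidden vertices, and is not combinatorially equivalent to any $0/1$-polytope (Theorem~\ref{thm:main}). Hence no collection of constructions that produce $0/1$-extensions can complete the list of extension complexities in dimension~$5$.

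The observation does extend to every $0/1$-polytope with $\xc(P)\le\dim(P)+3$ (Theorem~\ref{thm:few}). This is best possible, since it fails for a $5$-dimensional polytope $P_9$ with $\xc(P_9)=9$. Combined with the computation in \cite{OVW14}, this shows that $P_9$ minimizes three quantities at once among all counterexamples: the dimension, the extension complexity, and their difference. Finally, we give a $6$-dimensional $0/1$-polytope $P_{11}$ all of whose minimum size extensions have two vertices with the same image.

The difficulty is that we have to control all minimum size extensions, whatever their dimension and coordinates. We do so by proving that suitable slack matrices have only one smallest nonnegative factorization. Uniqueness has been studied for matrices whose nonnegative rank equals their rank \cite{KK19}, which is not the case here. Instead, we use fooling sets that can be completed to optimal ones in several ways.

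Section~\ref{sec:upper} contains the positive result and the constructions. Section~\ref{sec:lower} proves that the factorizations are unique. In Section~\ref{sec:results} we draw the conclusions for minimum size extensions.

\subsection{Notation}
We write $[k]:=\{1,\dots,k\}$. For $R\subseteq E$ and $y\in\R^E$, let $y(R):=\sum_{e\in R}y_e$, and let $\chi^R$ be the characteristic vector of $R$. Small sets are written as words, so $cd3=\{c,d,3\}$. Two extensions $(Q,\pi)$ and $(Q',\pi')$ are \emph{isomorphic} if there is an affine bijection $z\colon Q'\to Q$ with $\pi\circ z=\pi'$.

Let $Q$ be a polytope of positive dimension with $r$ facets. The slacks $z_1,\dots,z_r$ of its facet inequalities form its \emph{slack map} $z$. This is an affine bijection from $Q$ onto $L\cap\R^r_+$, where $L$ is the affine hull of $z(Q)$. By Farkas' lemma, every affine function that is nonnegative on $Q$ is a nonnegative combination of $z_1,\dots,z_r$.

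\section{Geometric Upper Bounds}
\label{sec:upper}

\noindent
In this section, we first show that very small extensions can always be made nice. Then we construct our three examples. It will be useful to separate the requirements for niceness.

\begin{definition}[\cite{OVW14}]
\label{def:nice}
An extension $(Q,\pi)$ of a $0/1$-polytope $P$ is a \emph{nice $0/1$-extension} if
\begin{itemize}
\item[(i)] all vertices of $Q$ are $0/1$-vectors,
\item[(ii)] $Q$ has no hidden vertex, and
\item[(iii)] each vertex of $P$ is the image of only one vertex of $Q$.
\end{itemize}
We write $\xcs(P)$ for the least size of such an extension.
\end{definition}

\noindent
The polytope $P$ itself, and a simplex with one vertex for each vertex of $P$, are nice $0/1$-extensions. Moreover, adding one vertex to a $0/1$-polytope of positive dimension raises $\xcs$ by at most one \cite[Proposition~2.1, Corollary~2.5]{OVW14}.

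\subsection{Extensions with Few Facets}
We need a well-known fact, which implies that every quadrilateral with $0/1$-vertices is a parallelogram.

\begin{lemma}
\label{lem:parallelogram}
Let $x^1,\dots,x^4$ be distinct $0/1$-vectors and let $\lambda,\mu\in(0,1)$. If $\lambda x^1+(1-\lambda)x^2=\mu x^3+(1-\mu)x^4$, then $\lambda=\mu=\frac12$.
\end{lemma}

\noindent
A proof is included in the appendix. In the next theorem, the reduction to at most one exceptional generator, and the pyramid used when one factor is a segment, follow Padrol's treatment of polytopes with few vertices \cite[Section~2.2]{Padrol16}. Lemma~\ref{lem:parallelogram} lets us handle $0/1$-polytopes with any number of vertices.

\begin{theorem}
\label{thm:few}
If $P$ is a $0/1$-polytope with $\xc(P)\le\dim(P)+3$, then $\xcs(P)=\xc(P)$.
\end{theorem}

\begin{proof}
Let $n=\dim(P)$ and let $(Q,\pi)$ be an extension of size $r=\xc(P)$. We may assume that $P$ has more than $r$ facets and more than $r$ vertices. Then $\dim(Q)\ge n+1$ and $Q$ is not a simplex. This forces $\dim(Q)=n+1$ and $r=n+3$.

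Identify $Q$ with its image under the slack map. The cone $K$ generated by $Q$ is the intersection of $\R^r_+$ with a linear hyperplane. After rescaling the coordinates, there is a partition $[r]=I\cup J\cup H$ such that
\[
K=\{y\in\R^r_+ : y(I)=y(J)\}.
\]
Its extreme rays are spanned by the \emph{generators} $\chi^{\{i,j\}}$ for $i\in I$, $j\in J$, and $\chi^{\{h\}}$ for $h\in H$. Since there are more than $r$ of them, $|I|,|J|\ge2$.

Let $\varphi$ be the linear map on the span of $K$ with $\varphi(y)=(\pi(y),1)$ for $y\in Q$. Its kernel is spanned by one vector $\kappa$. Let $A$ and $B$ be the index sets of the positive and the negative entries of $\kappa$. Fourier--Motzkin elimination along $\kappa$ describes $\varphi(K)$ by $r-|A|-|B|+|A||B|$ inequalities. As $P$ has more than $r$ facets, $|A||B|>|A|+|B|$. So we may assume $|A|\ge2$ and $|B|\ge3$.

Call a generator $g$ \emph{exceptional} if $\varphi(g)=\varphi(y)$ for some $y\in K\setminus\{g\}$. Then $y-g$ is a nonzero multiple of $\kappa$ and $y\ge0$. So the support of $g$ contains $A$ or $B$, and therefore equals $A$. Thus at most one generator is exceptional.

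If $g$ is not exceptional and $\varphi(g)=\varphi(y)+\varphi(y')$ with $y,y'\in K$, then $g=y+y'$, so $y$ and $y'$ are multiples of $g$. Hence $g$ is mapped to an extreme ray of $\varphi(K)$, and it is the only generator mapped to that ray. An exceptional generator is not mapped to an extreme ray. Otherwise the preimage of that ray would be a face of $K$ of dimension at least $2$, all of whose generators are exceptional. So the vertices of $P$ correspond bijectively to the non-exceptional generators.

Write $\varphi(\chi^{\{i,j\}})=\gamma_{ij}\,(x^{ij},1)$ with $\gamma_{ij}>0$ and $x^{ij}\in P$. Consider a $2\times2$ block $\{i,i'\}\times\{j,j'\}$ without an exceptional generator. Applying $\varphi$ and Lemma~\ref{lem:parallelogram} to the identity $\chi^{\{i,j\}}+\chi^{\{i',j'\}}=\chi^{\{i,j'\}}+\chi^{\{i',j\}}$ gives
\begin{equation}
\label{eq:block}
\gamma_{ij}=\gamma_{i'j'}=\gamma_{ij'}=\gamma_{i'j}
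\qquad\text{and}\qquad
x^{ij}+x^{i'j'}=x^{ij'}+x^{i'j}.
\end{equation}
Consequently, if $I'\times J'$ contains no exceptional generator, then the product of two standard simplices with $|I'|$ and $|J'|$ vertices is a nice $0/1$-extension of $\conv\{x^{ij}: i\in I',\,j\in J'\}$. Its size is at most $|I'|+|J'|$.

If no generator is exceptional, we use $I\times J$ and add the remaining $|H|$ vertices one by one. This gives $\xcs(P)\le r$. Now let $\chi^{\{i_0,j_0\}}$ be exceptional. If $|I|=2$, we use $I\times(J\setminus\{j_0\})$ and add $|H|+1$ vertices, with the same result. The case $|J|=2$ is symmetric.

Finally, suppose there are distinct $i_0,i_1,i_2\in I$ and distinct $j_0,j_1,j_2\in J$. By \eqref{eq:block} for the blocks $\{i_0,i_1\}\times\{j_1,j_2\}$ and $\{i_1,i_2\}\times\{j_0,j_1\}$, we have $\gamma_{i_0j_1}=\gamma_{i_1j_1}=\gamma_{i_1j_0}$. Linearity of $\varphi$ yields
\[
x^{i_0j_0}=x^{i_0j_1}+x^{i_1j_0}-x^{i_1j_1}.
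\]
This is an integral point of $P$ and hence a vertex, which is impossible for an exceptional generator.
\end{proof}

\subsection{Two Polytopes of Dimension 5}
Let $E_{10}=\{1,\dots,6,a,b,c,d\}$. We call its elements \emph{digits} and \emph{letters}. Let $Q_{10}$ be the set of all $y\in\R_+^{E_{10}}$ with
\begin{equation}
\label{eq:q10}
\begin{aligned}
y_1+y_4+y_b+y_c+y_d&=1,\\
y_2+y_5+y_a+y_c+y_d&=1,\\
y_3+y_6+y_a+y_b&=1,
\end{aligned}
\end{equation}
and let
\[
\pi(y):=(y_a+y_5,\; y_c+y_5,\; y_b+y_1,\; y_b+y_4,\; y_a+y_6).
\]
Let $Q_9$ be the face of $Q_{10}$ given by $y_d=0$, with coordinates indexed by $E_9:=E_{10}\setminus\{d\}$. We define $P_9:=\pi(Q_9)$ and $P_{10}:=\pi(Q_{10})$.

Let $\cC_{10}$ be the family of the $16$ sets in Table~\ref{tab:vertices}, and let $\cC_9$ consist of the $14$ sets that avoid $d$. The eight sets without a letter are the transversals of the pairs $14$, $25$ and $36$.

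\begin{table}[ht]
\small
\begin{tabular}{cc@{\qquad}cc@{\qquad}cc@{\qquad}cc}
\toprule
$C$&$\pi(\chi^C)$&$C$&$\pi(\chi^C)$&$C$&$\pi(\chi^C)$&$C$&$\pi(\chi^C)$\\
\midrule
$123$&00100&$234$&00010&$a1$&10101&$c3$&01000\\
$126$&00101&$246$&00011&$a4$&10011&$c6$&01001\\
$135$&11100&$345$&11010&$b2$&00110&$d3$&00000\\
$156$&11101&$456$&11011&$b5$&11110&$d6$&00001\\
\bottomrule
\end{tabular}
\medskip
\caption{The vertices of $P_{10}$. Omitting $d3$ and $d6$ gives those of $P_9$.}
\label{tab:vertices}
\end{table}

\begin{proposition}
\label{prop:construction}
For $r\in\{9,10\}$, the polytope $P_r$ is the $5$-dimensional $0/1$-polytope with vertices $\pi(\chi^C)$, $C\in\cC_r$. The extension $(Q_r,\pi)$ has a hidden vertex, and $\xcs(P_r)\le r+1$.
\end{proposition}

\begin{proof}
The two variables in each of the pairs $14$, $25$, $36$ and $cd$ have the same coefficients in \eqref{eq:q10}. So a vertex of $Q_{10}$ vanishes on at least one member of each pair. If we set one variable of each pair to zero, then $y\mapsto(y_a,y_b,y_c+y_d)$ identifies the resulting face with
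\[
T=\{t\in\R^3_+ : t_1+t_2\le1,\ t_1+t_3\le1,\ t_2+t_3\le1\}.
\]
The vertices of $T$ are the origin, the unit vectors and $(\frac12,\frac12,\frac12)$. Hence the vertices of $Q_{10}$ are the vectors $\chi^C$ for $C\in\cC_{10}$, together with $\frac12\chi^{abc}$ and $\frac12\chi^{abd}$. The last two are hidden, because
\[
\pi(\chi^{abc})=\pi(\chi^{156})+\pi(\chi^{234})
\qquad\text{and}\qquad
\pi(\chi^{abd})=\pi(\chi^{a1})+\pi(\chi^{234}).
\]
The first identity also shows that $\frac12\chi^{abc}$ is a hidden vertex of $Q_9$. The points in Table~\ref{tab:vertices} are distinct, and every unit vector is a difference of two of those indexed by $\cC_9$. This proves the description of $P_r$.

Adding the inequality $y_a+y_b+y_c+y_d\le1$ replaces $T$ by a simplex in the argument above. It leaves exactly the vertices $\chi^C$, and so gives a nice $0/1$-extension of size at most $r+1$.
\end{proof}

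\begin{remark}
Thus $Q_r$ arises from a nice $0/1$-extension by dropping one inequality, in such a way that the new vertices still project into $P_r$. The same device appears in the account in \cite{PW15} of the heptagon construction of Padrol and Pfeifle \cite{PP14}.

The polytope $P_9$ has a familiar description. In the coordinates $y(c1)$, $y(a2)$, $y(b3)$, $y(c4)$, $y(a5)$, $y(b6)$, its vertices become $14$ triples in $[6]$. These are the eight transversals, and the six triples that consist of one pair and an element of the next pair in the cyclic order $25,14,36$. So $P_9$ is the convex hull of the edges of Tur\'an's $3$-uniform hypergraph on six nodes.
\end{remark}

\subsection{A Polytope of Dimension 6}
\label{sec:six}
Let $E_{11}=\{1,\dots,6,p,q,u,v,w\}$, and let $Q_{11}$ be the set of all $y\in\R_+^{E_{11}}$ with
\begin{equation}
\label{eq:q11}
\begin{aligned}
y_1+y_2+y_p+y_w&=1,&\qquad y_5+y_p+y_u&=1,\\
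y_3+y_4+y_q+y_w&=1,& y_6+y_q+y_v&=1.
\end{aligned}
\end{equation}
Here we take $\pi(y):=(y_1,\dots,y_6)$ and $P_{11}:=\pi(Q_{11})$.

The matrix of \eqref{eq:q11} consists of unit columns and the incidence matrix of a path, so it is totally unimodular. Hence $Q_{11}$ is a $0/1$-polytope. Its $29$ vertices have the supports
\[
\{1|2\}\{3|4\}\{5|u\}\{6|v\},\quad
p\{3|4\}\{6|v\},\quad
q\{1|2\}\{5|u\},\quad
w\{5|u\}\{6|v\},\quad pq,
\]
where one element is chosen from each bracket. Both $\chi^{pq}$ and $\chi^{uvw}$ are mapped to the origin. Let $\cC_{11}$ be the family of the other $27$ supports. Their images are distinct and nonzero, and they include all unit vectors. So $P_{11}$ is a $6$-dimensional $0/1$-polytope with $28$ vertices.

Within the solution space of \eqref{eq:q11}, the map $\pi$ projects along $\chi^{pq}-\chi^{uvw}$. Eliminating this direction leaves $6+2\cdot3$ inequalities, and therefore $\xcs(P_{11})\le12$.

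\section{Combinatorial Lower Bounds}
\label{sec:lower}

\noindent
In this section, we show that $P_r$ has no extension of size at most $r$ other than $Q_r$. We first translate this into a statement about a small integer matrix.

\subsection{Rigid Slack Matrices}
A \emph{decomposition} of a nonnegative matrix expresses it as a sum of nonnegative matrices of rank one, called its \emph{terms}. Let $\cR$ and $\cC$ be families of subsets of $E$, each of which covers $E$. Their \emph{intersection matrix} $S$ has the entries $S(R,C)=|R\cap C|$ for $R\in\cR$ and $C\in\cC$. It has the decomposition $S=\sum_{e\in E}N_e$, where $N_e(R,C)$ is $1$ if $e\in R\cap C$ and $0$ otherwise.

\begin{definition}
The intersection matrix $S$ is \emph{rigid} if, up to the order of the terms, this is its only decomposition with at most $|E|$ terms.
\end{definition}

\noindent
The next lemma follows the proof of Yannakakis' factorization theorem \cite{Yannakakis91} and keeps track of the extension.

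\begin{lemma}
\label{lem:transfer}
Let $L\subseteq\R^E$ be an affine space, let $Q=L\cap\R^E_+$ be bounded, and let $P=\pi(Q)$ have positive dimension. Suppose that
\begin{itemize}
\item[a)] each coordinate of $\pi$ has the form $y(R)$ with $R\in\cR$, and $L$ is defined by equations $y(R_1)+\dots+y(R_k)=1$ with $R_1,\dots,R_k\in\cR$,
\item[b)] for each $R\in\cR$ there is an affine function $\ell_R$ with $y(R)=\ell_R(\pi(y))$ on $Q$,
\item[c)] the vectors $\chi^C$, $C\in\cC$, have affine hull $L$, and
\item[d)] the intersection matrix $S$ of $\cR$ and $\cC$ is rigid.
\end{itemize}
Then $\xc(P)=|E|$, and every extension of this size is isomorphic to $(Q,\pi)$.
\end{lemma}

\begin{proof}
Clearly $\xc(P)\le|E|$. Let $(Q',\pi')$ be an extension of size $r\le|E|$ with slack map $z$. Each $\ell_R$ is nonnegative on $P$, so $\ell_R\circ\pi'=\sum_k U_{R,k}z_k$ with $U\ge0$. For each $C\in\cC$, choose $\xi^C\in Q'$ with $\pi'(\xi^C)=\pi(\chi^C)$. Then
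\[
S(R,C)=\ell_R(\pi(\chi^C))=\sum_{k=1}^r U_{R,k}\,z_k(\xi^C).
\]
By d), we have $r=|E|$. Moreover, we can index the slacks by $E$ and rescale them so that
\[
z(\xi^C)=\chi^C\quad(C\in\cC)
\qquad\text{and}\qquad
\ell_R\circ\pi'=\sum_{e\in R}z_e\quad(R\in\cR).
\]
By c), the affine hull of $z(Q')$ contains $L$. Conversely, each equation in a) says that $\ell_{R_1}+\dots+\ell_{R_k}=1$ on $P$, so it holds on $z(Q')$. Hence $z(Q')=L\cap\R^E_+=Q$. Finally, if $y(R)$ is the $i$th coordinate of $\pi$, then $\ell_R(x)=x_i$ on $P$. This gives $\pi\circ z=\pi'$.
\end{proof}

\noindent
For our examples, we use the rows
\begin{align*}
\cR_{10}&:=\{a5,a6,c5,c6\}\cup\{bi,\ adi,\ cdi : i\in[4]\},\\
\cR_{9}&:=\{ai,\ ci : i\in[6]\}\cup\{bi : i\in[4]\},\\
\cR_{11}&:=\{1,2,3,4,5,6,\ pu,pv,pw,qu,qv,qw\}.
\end{align*}
Let $S_r$ be the intersection matrix of $\cR_r$ and $\cC_r$. Erasing $d$ turns $\cR_{10}$ into $\cR_9$, so $S_9$ is $S_{10}$ without the columns $d3$ and $d6$.

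\begin{lemma}
\label{lem:conditions}
For $r\in\{9,10,11\}$, conditions a)--c) hold for $Q_r$, $\cR_r$ and $\cC_r$.
\end{lemma}

\begin{proof}
Let $r=10$ and $x=\pi(y)$. The coordinates of $x$ belong to the rows $a5$, $c5$, $b1$, $b4$ and $a6$. The equations \eqref{eq:q10} read
\[
y(b1)+y(cd4)=y(a5)+y(cd2)=y(a6)+y(b3)=1.
\]
This proves a). It also proves b) for at least one row with each digit. The other rows follow from $y_a-y_c=x_1-x_2$ and $y_c+y_d-y_b=1-x_3-x_4$.

For c), use $y_1,y_2,y_3,y_a,y_b,y_c,y_d$ as coordinates on $L$. The set $456$ gives the origin, and $156$, $246$, $345$, $a4$, $b5$, $c6$, $d6$ give the unit vectors. Omitting $d$ throughout settles $r=9$.

For $r=11$, condition a) is read off from \eqref{eq:q11}. These equations also give b) for $pw$, $qw$, $pu$ and $qv$. The rows $qu$ and $pv$ follow from $y_p-y_q=y(pw)-y(qw)$. For c), use the coordinates $y_1,y_3,y_p,y_q,y_u,y_v,y_w$ and the sets $2456$, $1456$, $2356$, $p46$, $q25$, $u246$, $v245$, $w56$.
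\end{proof}

\subsection{Completing Fooling Sets}
The support of a term is the product of a set of rows and a set of columns. So if a term of an intersection matrix is nonzero in row $R$ and in column $C$, then $R$ meets $C$.

Two positions $(R,C)$ and $(R',C')$ with positive entries \emph{fool} each other if $R\cap C'=\emptyset$ or $R'\cap C=\emptyset$. In that case no term is positive at both. A \emph{fooling set} is a set of positions that pairwise fool each other; see \cite{FKPT13}. A \emph{completion} of a fooling set $F$ is a further position that fools every member of $F$.

\begin{lemma}
\label{lem:completion}
Let $F$ be a fooling set of size $r-1$ that has a completion. Then every decomposition with at most $r$ terms has exactly $r$ terms, and exactly one of them vanishes on $F$. At every completion of $F$, this term is the only positive one.
\end{lemma}

\begin{proof}
Add a completion to $F$. At each of the resulting $r$ positions some term is positive, and no term is positive at two of them. So the terms correspond bijectively to these positions.
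\end{proof}

\noindent
For fixed $r$, call a position \emph{private} if in every decomposition with at most $r$ terms exactly one term is positive there. The completions in Lemma~\ref{lem:completion} are private. A permutation of $E$ that preserves $\cR$ and $\cC$ maps private positions to private positions. For $S_9$ and $S_{10}$, the transposition $\sigma$ of the digits $1$ and $4$ is such a permutation.

\begin{proposition}
\label{prop:s9}
The matrix $S_9$ is rigid.
\end{proposition}

\begin{proof}
We read digits modulo $6$. For each row $ti$, with letter $t$ and digit $i$, define the positions
\[
X(t,i):=\big(ti,\ \{i,i+1,i+2\}\big)
\qquad\text{and}\qquad
Y(t,i):=(ti,\ tk),
\]
where $tk$ is the unique column with letter $t$ and $k\in\{i+1,i+2,i+3\}$. Both entries equal $1$. We observe three facts.
\begin{itemize}
\item If $i\ne j$, then $X(s,i)$ and $X(t,j)$ fool each other. Indeed, $i-j$ and $j-i$ cannot both lie in $\{1,2\}$.
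\item If $i-j\in\{1,2,3\}$ or $s\ne t$, then $X(s,i)$ and $Y(t,j)$ fool each other. In the first case, the row $tj$ misses $\{i,i+1,i+2\}$. Otherwise, the row $si$ misses the column of $Y(t,j)$.
\item If $s\ne t$, then $Y(s,i)$ and $Y(t,j)$ fool each other. If they did not, their columns would be $sj$ and $ti$. Then $i-j$ and $j-i$ both lie in $\{1,2,3\}$, so $j=i+3$. But the digits $i$ and $i+3$ occur with the same letter in $\cC_9$.
\end{itemize}

Fix a decomposition with at most $9$ terms and a letter $t$. Name the other two letters $s$ and $s'$ so that $s'\ne b$. Then the positions
\[
Y(s,1),\ X(s,2),\ X(s,3),\ X(s,4),\ Y(s',4),\ X(s',5),\ X(s',6),\ X(s',1)
\]
all exist and form a fooling set. For every row $ti$, the position $Y(t,i)$ is a completion. By Lemma~\ref{lem:completion}, a single term $M_t$ equals $1$ at all these positions, and they are private.

In particular, $M_t$ is nonzero in all rows that contain $t$. Because of $Y(t,1)$ and $Y(t,4)$, it is also nonzero in both columns that contain $t$. No other row meets both of these columns, and no other column meets both $t1$ and $t4$. So $M_t$ has the same support as $N_t$.

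Some row has two private positions in this support. For $t=a$, these are $Y(a,2)$ and its image under $\sigma$. For $t\ne a$, they are $Y(t,4)$ and the image of $Y(t,1)$ under $\sigma$. Both entries of $M_t$ in that row equal $1$, so the two nonzero columns of $M_t$ coincide. As each nonzero row contains an entry $1$, we obtain $M_t=N_t$.

The remaining six terms decompose $N_1+\dots+N_6$. Consider the six columns that contain a letter. In this sum, the one with digit $i$ is the characteristic vector of the rows with digit $i$. These six vectors have disjoint supports, so each term is nonzero in exactly one of the six columns. The term for digit $i$ then vanishes outside the rows with digit $i$, and hence equals $N_i$.
\end{proof}

\begin{table}[ht]
\small
\begin{tabular}{r|ccccccccc|cc}
\toprule
 &$126$&$234$&$c3$&$345$&$135$&$246$&$a4$&$b2$&$c6$&$d6$&$d3$\\
\midrule
$cd1$&\textbf{1}&0&1&0&1&0&0&0&1&1&1\\
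$b2$ &1&\textbf{1}&0&0&0&1&0&2&0&0&0\\
$b3$ &0&1&\textbf{1}&1&1&0&0&1&0&0&1\\
$b4$ &0&1&0&\textbf{1}&0&1&1&1&0&0&0\\
$a5$ &0&0&0&1&\textbf{1}&0&1&0&0&0&0\\
$c6$ &1&0&1&0&0&\textbf{1}&0&0&2&1&0\\
$a6$ &1&0&0&0&0&1&\textbf{1}&0&1&1&0\\
$b1$ &1&0&0&0&1&0&0&\textbf{1}&0&0&0\\
$c5$ &0&0&1&1&1&0&0&0&\textbf{1}&0&0\\
\midrule
$cd3$&0&1&2&1&1&0&0&0&1&\textbf{1}&2\\
$ad4$&0&1&0&1&0&1&2&0&0&1&\textbf{1}\\
\bottomrule
\end{tabular}
\medskip
\caption{A fooling set of size $9$ in $S_{10}$ and two of its completions}
\label{tab:fooling}
\end{table}

\begin{proposition}
\label{prop:s10}
The matrix $S_{10}$ is rigid.
\end{proposition}

\begin{proof}
Fix a decomposition with at most $10$ terms. The first nine diagonal positions in Table~\ref{tab:fooling} form a fooling set, and $(cd3,d6)$ and $(ad4,d3)$ are completions. So exactly one term $M_d$ is positive at $(cd3,d6)$, and it is also positive at $(ad4,d3)$. Now apply $\sigma$ to the whole table. This fixes $(cd3,d6)$, so $M_d$ is positive at $(ad1,d3)$ as well.

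Among the columns without $d$, only $a1$ and $a4$ meet both $ad1$ and $ad4$. Neither of them meets $cd3$. Hence $M_d$ vanishes on all columns of $S_9$. By Proposition~\ref{prop:s9}, the other terms can be labeled $M_e$, $e\in E_9$, so that $M_e=N_e$ on these columns. Thus every column of $M_e$ is a multiple of the characteristic vector of the rows that contain $e$.

The column $d3$ misses the rows $a5$, $c6$, $b1$, $b2$ and $b4$, so only $M_3$ and $M_d$ can be nonzero in it. The column $d6$ misses $a5$, $c5$ and $b1,\dots,b4$, so only $M_6$ and $M_d$ can be nonzero in it. Since $M_d$ is nonzero in both columns, it vanishes in the rows $b3$ and $a6$. Therefore $M_3(b3,d3)=M_6(a6,d6)=1$. This shows $M_e=N_e$ for all $e\in E_9$, and then also $M_d=N_d$.
\end{proof}

\begin{proposition}
\label{prop:s11}
The matrix $S_{11}$ is rigid.
\end{proposition}

\begin{proof}
Fix a decomposition with at most $11$ terms. The permutations $(1\,2)$ and $(1\,3)(2\,4)(5\,6)(p\,q)(u\,v)$ preserve $\cR_{11}$ and $\cC_{11}$. Let
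\[
F:=\{(qw,q15),\ (pw,w56),\ (pv,p36),\ (qv,pv3)\}.
\]
Then
\[
F\cup\{(pu,uw6),\ (3,1356),\ (4,pv4),\ (1,uv14),\ (6,1456),\ (5,v145)\}
\]
is a fooling set of size $10$ with the completions $(2,2356)$ and $(2,qu2)$. Only the row $2$ meets both $2356$ and $qu2$, so some term is supported in this row. By symmetry, the same holds for the rows $1$, $3$ and $4$.

Delete these four rows and terms. In the remaining matrix,
\[
F\cup\{(qu,uv13),\ (5,v135)\}
\]
is a fooling set of size $6$ with the completions $(6,1356)$ and $(6,u136)$. So one of the seven remaining terms is nonzero in both of these columns, and it vanishes in every remaining row except $6$. It also vanishes in the deleted rows. Indeed, every positive position in row $2$ is a completion of the first fooling set and hence private, and the rows $1$, $3$, $4$ are symmetric to row $2$. By symmetry, another term is supported in row~$5$.

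The last five terms decompose the six rows that consist of letters. Restrict these rows to the columns $p36$, $q15$, $u136$, $v135$ and $w56$, each of which contains a single letter. The fooling set
\[
\{(pw,w56),\ (qw,q15),\ (qu,u136),\ (pu,p36)\}
\]
has the completions $(pv,v135)$ and $(qv,v135)$. So one term $M_v$ reproduces the column $v135$ on these rows. This $6\times5$ submatrix is symmetric in $u,v,w$, so we obtain $M_u$ and $M_w$ in the same way. These three terms vanish in the columns $p36$ and $q15$. The latter have disjoint supports, so each of them is reproduced by one of the other two terms, $M_p$ and $M_q$.

On the letter rows, the columns of $M_e$ are therefore multiples of the characteristic vector $\rho_e$ of the rows that contain $e$. Up to scaling, the only linear relation among these vectors is $\rho_p+\rho_q=\rho_u+\rho_v+\rho_w$. No set in $\cC_{11}$ contains $pq$ or $uvw$, so each column is a nonnegative combination of them in only one way. Hence $M_e=N_e$ on the letter rows.

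For each letter $e$ and digit $i$, some column contains $e$ but not $i$. So $M_e$ vanishes in the digit rows, and $M_e=N_e$. The six terms found before are then $N_1,\dots,N_6$.
\end{proof}

\section{Results}
\label{sec:results}

\noindent
We now combine the bounds of the last two sections. Table~\ref{tab:results} summarizes the outcome.

\begin{theorem}
\label{thm:unique}
For $r\in\{9,10,11\}$, we have $\xc(P_r)=r$ and $\xcs(P_r)=r+1$. Every extension of $P_r$ of size $r$ is isomorphic to $(Q_r,\pi)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:transfer} applies by Lemma~\ref{lem:conditions} and Propositions~\ref{prop:s9}--\ref{prop:s11}. The extensions $Q_9$ and $Q_{10}$ violate (ii), and $Q_{11}$ violates (iii). Both properties are invariant under isomorphism, so $\xcs(P_r)>r$. The upper bounds were given in Proposition~\ref{prop:construction} and Section~\ref{sec:six}.
\end{proof}

\begin{table}[ht]
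\small
\begin{tabular}{lccccccl}
\toprule
&&&&&\multicolumn{3}{c}{minimum size extension}\\
\cmidrule(l){6-8}
&dim.&vertices&$\xc$&$\xcs$&dim.&vertices&must violate\\
\midrule
$P_9$&5&14&9&10&6&15&(ii)\\
$P_{10}$&5&16&10&11&7&18&(i), (ii)\\
$P_{11}$&6&28&11&12&7&29&(iii)\\
\bottomrule
\end{tabular}
\medskip
\caption{The three examples and the properties of Definition~\ref{def:nice}}
\label{tab:results}
\end{table}

\subsection{Dimension 5}
The polytope $P_9$ is a smallest counterexample in three respects.

\begin{corollary}
Every $0/1$-polytope $P$ with $\xc(P)<\xcs(P)$ satisfies
\[
\dim(P)\ge5,\qquad \xc(P)-\dim(P)\ge4\qquad\text{and}\qquad\xc(P)\ge9.
\]
All three bounds are attained by $P_9$.
\end{corollary}

\begin{proof}
The first bound is the computational result of \cite[Section~5]{OVW14} that $\xc=\xcs$ up to dimension $4$. The second is Theorem~\ref{thm:few}, and the third is their sum. Equality for $P_9$ follows from Theorem~\ref{thm:unique}.
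\end{proof}

\noindent
In the coordinates $y_1,\dots,y_6$, the polytope $Q_9$ is still a $0/1$-polytope. The two additional vertices of $P_{10}$ remove this possibility.

\begin{theorem}
\label{thm:main}
Every minimum size extension of the $5$-dimensional $0/1$-polytope $P_{10}$ has a hidden vertex, and none is combinatorially equivalent to a $0/1$-polytope.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:unique} and Proposition~\ref{prop:construction}, it remains to show that no $0/1$-polytope $Q'$ is combinatorially equivalent to $Q_{10}$. Suppose that $Q'$ is one. Name its vertices by the supports of the corresponding vertices of $Q_{10}$. Since $\xc(P_{10})=10$, each inequality $y_e\ge0$ defines a facet of $Q_{10}$. Let $z_e$ be the slack of the corresponding facet of $Q'$. Then $z_e(C)>0$ if and only if $e\in C$.

Consider the faces of $Q_{10}$ supported on $a1234$, $b1235$, $c1236$ and $abcd3$. Each is given by three independent equations in five variables. They are quadrilaterals with the vertex sets
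\begin{gather*}
\{123,\ a1,\ 234,\ a4\},\qquad\{123,\ b2,\ 135,\ b5\},\\
\{123,\ c3,\ 126,\ c6\},\qquad\{c3,\ abc,\ d3,\ abd\}.
\end{gather*}
By Lemma~\ref{lem:parallelogram}, the corresponding faces of $Q'$ are parallelograms. In each of them, the last two listed vertices form the edge on which $z_1$, $z_2$, $z_3$ or $z_c$ vanishes, respectively. That slack is constant on the opposite edge, so
\begin{equation}
\label{eq:slacks}
\begin{aligned}
z_1(123)&=z_1(a1),&\qquad z_2(123)&=z_2(b2),\\
z_3(123)&=z_3(c3),& z_c(c3)&=z_c(abc).
\end{aligned}
\end{equation}

The face supported on $abc123$ has dimension $3$ and the five vertices $123$, $a1$, $b2$, $c3$ and $abc$. So these vertices of $Q'$ admit an affine dependence with coefficients $\lambda\ne0$. Applying $z_1$, $z_2$, $z_3$ and $z_c$ to it and using \eqref{eq:slacks}, we find
\[
\lambda_{123}=\lambda_{abc}=-\lambda_{a1}=-\lambda_{b2}=-\lambda_{c3}.
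\]
The coefficients of an affine dependence sum to zero. Hence $\lambda=0$, a contradiction.
\end{proof}

\subsection{Higher Dimensions}
The examples carry over to every larger dimension.

\begin{corollary}
For every $n\ge5$, there are $n$-dimensional $0/1$-polytopes $P$ and $P'$ such that $\xc(P)=n+4<\xcs(P)$ and no minimum size extension of $P'$ is combinatorially equivalent to a $0/1$-polytope. For every $n\ge6$, there is an $n$-dimensional $0/1$-polytope all of whose minimum size extensions violate~(iii).
\end{corollary}

\begin{proof}
A pyramid $\hat P$ over a $0/1$-polytope $P$ of positive dimension can be realized as a $0/1$-polytope, and $\xc(\hat P)\le\xc(P)+1$. In an extension of $\hat P$, the preimage of the base is a proper face and so has fewer facets. Thus $\xc(\hat P)=\xc(P)+1$, and in each minimum size extension of $\hat P$ this face is a minimum size extension of $P$. The face inherits property (ii), property (iii), and combinatorial equivalence to a $0/1$-polytope. Now take iterated pyramids over $P_9$, $P_{10}$ and $P_{11}$.
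\end{proof}

\section{Outlook}

\noindent
Properties (i) and (ii) can always be achieved at minimum size up to dimension $4$, and neither can always be achieved in dimension $5$. For property (iii) on its own, we only know that the first failure occurs in dimension $5$ or $6$. We also do not know whether some $5$-dimensional $0/1$-polytope of extension complexity $9$ already forces a violation of~(i).

In our examples the fooling set bound is tight, so they say nothing against the lower bounds of \cite{OVW14}. The strongest of these, the refined rectangle covering number, equals the extension complexity up to dimension $4$. On matrices with entries in $\{0,1\}$ it coincides with the ordinary rectangle covering number. For the $9$-dimensional hypersimplex $\Delta_{10,2}$, this number is at most $19$, whereas the extension complexity is $20$ \cite{GPS18}. So the refined bound first fails in a dimension between $5$ and $9$, and it would be interesting to know in which.

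\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:parallelogram}}
Let $D$ be the set of fractional coordinates of the common point. The vectors $x^1$ and $x^2$ differ exactly on $D$, and so do $x^3$ and $x^4$. Outside $D$, all four vectors agree. Since $x^3\ne x^2$, there is a coordinate in $D$ on which $x^3$ agrees with $x^1$, and this coordinate gives $\lambda=\mu$. Since $x^3\ne x^1$, there is one on which $x^3$ agrees with $x^2$, and it gives $\lambda=1-\mu$. \qed

\end{document}
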